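# A Short Proof of the Regret Bound for Online Apprenticeship Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Online Apprenticeship Learning (OAL), an agent receives $N$ expert trajectories and plays $K$ episodes in an unknown Markov Decision Process (MDP), trying to keep up with the expert under every bounded cost. Shani, Zahavy and Mannor (2022) proved that an optimistic mirror descent algorithm has regret $O(\sqrt{H^4S^2AK}+\sqrt{H^3SAK^2/N})$ for this problem, up to logarithmic factors. We give a short, self-contained proof for the same algorithm and parameters. A single supermartingale shows both that the exploration bonuses cover the model error and that their sum is small, and it also controls the expert data. No concentration of visit counts or pigeonhole argument is needed. A single inequality per episode replaces the min-max reduction and the two separate regret theorems for the players. The only results we use without proof are Hoeffding's lemma and Ville's inequality.

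## 1 Introduction

Reinforcement Learning (RL) presumes that a task is described by a cost function, yet many tasks are easier to demonstrate than to describe. *Apprenticeship Learning* (AL; Abbeel and Ng 2004) therefore starts from demonstrations, and asks for a policy that does nearly as well as the demonstrator under *every* cost in a given set. This can be viewed as a game between a policy player and a cost player (Syed and Schapire 2008).

Shani, Zahavy and Mannor (2022), henceforth SZM, studied this game when the dynamics are unknown and the agent is judged while it learns. Their OAL algorithm takes one mirror descent step per player in each episode, and explores by optimism.

The algorithm is simple, but its analysis has several layers. A min-max argument first reduces the problem to the regrets of the two players in the true MDP. The policy player's regret is imported from the theory of adversarial MDPs (Cai et al. 2020; Efroni et al. 2020). The cost player's regret requires a second analysis of the model error. Both rest on an $\ell_1$ deviation inequality (Weissman et al. 2003), a concentration bound for visit counts (Dann, Lattimore and Brunskill 2017), and a pigeonhole-type lemma for the bonuses (Efroni et al. 2019). The expert data is treated by a further union bound over $2^{HSA}$ costs.

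In this work, we remove these layers using two observations.

1. **The validity and the summability of the bonuses follow from the same inequality.** We attach to each state-action pair a potential that grows with the estimation error and contracts in expectation at every visit. One maximal inequality then bounds both the error and the total contraction. Up to scaling, the latter dominates the sum of squared bonuses, weighted by the visit probabilities.
2. **The learner's model error needs to be paid only once.** We add the value functions of the two players *before* passing from the empirical model to the true one. The cost iterate cancels in this sum, so neither player's regret in the true MDP has to be bounded.

What remains is the textbook telescoping sum for each of the two updates.

## 2 Preliminaries

We consider an episodic MDP with $S$ states, $A\ge2$ actions, horizon $H$ and a fixed initial state $s_1$. (For $A=1$ the regret is zero.) A *cell* is a triple $x=(h,s,a)\in\mathcal X:=[H]\times\mathcal S\times\mathcal A$, and $p(\cdot\mid x)$ is the unknown law of the next state. The transition at step $H$ plays no role and may be taken to lead to a fixed state. Inequalities between functions on $\mathcal X$ are pointwise, $\|\cdot\|$ is the Euclidean norm, and $n\vee1:=\max\{n,1\}$. As in SZM, $O(\cdot)$ hides logarithmic factors.

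A *kernel* $q$ has nonnegative rows $q(\cdot\mid x)$ that sum to at most one. The occupancy measure $d=d^{\pi,q}$ of a policy $\pi$ is defined by
$$d_1(s,a)=\mathbb 1\{s=s_1\}\,\pi_1(a\mid s),\qquad d_{h+1}(s',a')=\pi_{h+1}(a'\mid s')\sum_{s,a}d_h(s,a)\,q(s'\mid h,s,a).$$
Each $d_h$ has mass at most one, with equality when $q=p$.

A *state function* is a sequence $f_1,\dots,f_{H+1}:\mathcal S\to\mathbb R$ with $f_{H+1}=0$. For $x=(h,s,a)$ we write $f(x):=f_h(s)$ and $(qf)(x):=\sum_{s'}q(s'\mid x)f_{h+1}(s')$. The recursion gives $\langle d_h,(qf)_h\rangle=\langle d_{h+1},f_{h+1}\rangle$ for $h<H$, and $(qf)_H=0$. Hence, by telescoping,
$$\langle d^{\pi,q},\,f-qf\rangle=f_1(s_1).\tag{1}$$

### 2.1 Apprenticeship Learning

The expert follows a policy $\pi^E$ with occupancy measure $d^E:=d^{\pi^E,p}$. The learner is given $N$ independent expert trajectories, and $\hat d^E(x)$ is the fraction of them that pass through $x$. The set of costs is $\mathcal C:=[0,1]^{\mathcal X}$. The value of a policy $\pi$ under $c\in\mathcal C$ is $\langle c,d^{\pi,p}\rangle$.

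## 3 Online Apprenticeship Learning

In episode $k$ the learner plays a policy $\pi^k$, whose true occupancy measure is $d^k:=d^{\pi^k,p}$.

**Definition 1** (AL regret; SZM).
$$\mathrm{Reg}_{AL}(K):=\max_{c\in\mathcal C}\sum_{k=1}^K\langle c,\,d^k-d^E\rangle .$$

### 3.1 The OAL Algorithm

Let $n^k(x)$ be the number of visits to $x$ in the first $k$ episodes, and let $\bar p^k(\cdot\mid x)$ be the empirical law of the states that followed these visits. If $n^k(x)=0$, this row may be any fixed vector allowed for a kernel. For $\delta\in(0,1)$, put $L_m:=\log(9H^2SAm/\delta)$ and $L:=L_K$. The bonus and step sizes are those specified in the appendix of SZM:
$$b^k(x):=2H\sqrt{\frac{SL}{n^k(x)\vee1}},\qquad \eta:=\sqrt{\frac{2\log A}{H^2K}},\qquad \alpha:=\sqrt{\frac{SA}{2K}}.$$

> **Algorithm 1** (OAL; Algorithm 2 of SZM). Start from the uniform policy $\pi^1$ and any $c^1\in\mathcal C$. For $k=1,\dots,K$:
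>
> 1. Play one episode with $\pi^k$, and set $\hat d^k:=d^{\pi^k,\bar p^{k-1}}$.
> 2. *Policy evaluation.* Going backwards from $V^k_{H+1}=0$, compute
> $$Q^k=\max\{c^k-b^{k-1}+\bar p^{k-1}V^k,\,0\},\qquad V^k_h(s)=\sum_a\pi^k_h(a\mid s)\,Q^k_h(s,a).$$
> 3. *Policy update.* Set $\pi^{k+1}_h(a\mid s)\propto\pi^k_h(a\mid s)\exp(-\eta Q^k_h(s,a))$.
> 4. *Cost update.* Obtain $c^{k+1}$ by clipping each entry of $c^k+\alpha(\hat d^k-\hat d^E)$ to $[0,1]$.
> 5. Compute $n^k$ and $\bar p^k$.

By backward induction, $Q^k_h$ and $V^k_h$ take values in $[0,H-h+1]$.

### 3.2 Convergence of OAL

We prove the main theorem of SZM in the following explicit form.

**Theorem 1.** *For all $K,N\ge1$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Reg}_{AL}(K)\le 21\,L_K\sqrt{H^4S^2AK}+3\sqrt{L_N\,H^2SAK^2/N}.$$
*In particular, $\mathrm{Reg}_{AL}(K)\le O\big(\sqrt{H^4S^2AK}+\sqrt{H^3SAK^2/N}\big)$.*

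We describe the argument here and give the complete proofs in Appendices A and B. All of the probability is in one lemma, about a stream of samples that arrive at random times. The symbol $\bot$ means that no sample arrived, and $e_y$ is the indicator vector of $y$.

**Lemma 1** (Sampling). *Let $\mu$ be a distribution on a finite set $\mathcal Y$, and let $y_1,y_2,\ldots\in\mathcal Y\cup\{\bot\}$ be adapted to a filtration $(\mathcal F_k)$. Suppose that $\Pr(y_k=y\mid\mathcal F_{k-1})=w_k\,\mu(y)$ for all $y\in\mathcal Y$, where $w_k\in[0,1]$ is $\mathcal F_{k-1}$-measurable. Let*
$$n_k:=\#\{j\le k:y_j\ne\bot\},\qquad Z_k:=\sum_{j\le k:\,y_j\neq\bot}(e_{y_j}-\mu).$$
*Then, for any $\rho\in(0,1)$, with probability at least $1-\rho$, simultaneously for all $k$,*
$$\frac{\|Z_k\|^2}{2(n_k+1)}+\sum_{j=1}^k\frac{w_j}{n_{j-1}+2}\;\le\;\log\frac{(n_k+1)^2}{\rho}.\tag{2}$$

The transitions out of a cell $x$ form such a stream, with $w_k=d^k(x)$. The first term in (2) then measures the model error at $x$, and the second measures the squared bonuses paid there. The expert's samples at each step also form a stream, with $w_k=1$. This gives the following.

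**Corollary 1** (Good event). *With probability at least $1-\delta$, all of the following hold.*

- **(G1)** *$|(\bar p^k-p)f|\le (R/H)\,b^k$ for all $0\le k\le K$ and all state functions $f$ with values in an interval of length $R$.*
- **(G2)** *$\sum_{k=1}^K\langle d^k,b^{k-1}\rangle\le5L\sqrt{H^4S^2AK}$.*
- **(G3)** *$\|\hat d^E-d^E\|_1\le3H\sqrt{SAL_N/N}$.*

The rest of the proof is deterministic.

**Lemma 2** (One episode). *If (G1) holds, then for all $k\in[K]$ and $c\in\mathcal C$,*
$$\langle c,d^k-d^E\rangle\le\underbrace{4\langle d^k,b^{k-1}\rangle}_{\text{(i)}}+\underbrace{\langle d^E,V^k-Q^k\rangle}_{\text{(ii)}}+\underbrace{\langle c-c^k,\hat d^k-\hat d^E\rangle}_{\text{(iii)}}+\underbrace{\|\hat d^E-d^E\|_1}_{\text{(iv)}}.$$

Theorem 1 follows by summing over the episodes.

**Term (i)** is the price of exploration, and is bounded by (G2).

**Term (ii)** involves only the losses fed to the policy update. It telescopes against $\log\pi^k$.

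**Term (iii)** involves only the gradients fed to the cost update. It telescopes against $\|c-c^k\|^2$.

**Term (iv)** is the error in the expert data, and is bounded by (G3).

## 4 Discussion and Related Work

**What has been removed.** The table compares our proof with that of SZM, including the results it cites.

| Task | Proof of SZM | This proof |
|---|---|---|
| Combining the players | min-max lemma and two regret theorems in the true MDP | Lemma 2 |
| Learner's model error | analyzed once for each player | one line in Lemma 2 |
| Valid bonuses | $\ell_1$ deviation inequality, union bound over counts | first term of (2) |
| Visit counts | separate concentration inequality | not needed |
| Sum of bonuses | pigeonhole-type lemma with a burn-in term | second term of (2) |
| Expert data | union bound over $2^{HSA}$ costs | first term of (2) |

**Later analyses.** The two-player scheme has been extended, with different algorithms, to linear and discounted models (Liu et al. 2021; Moulin, Neu and Viano 2025). The closest later analysis that we know of is by Viel, Viano and Cevher (2025), for a tabular discounted variant. They write the reduction as a one-line identity, but still prove a regret theorem for each player. They also treat optimism, the passage from expected to observed visits, and the sum over counts as separate steps. Xu et al. (2023) obtain better sample complexity by reducing to reward-free exploration. Their guarantee concerns the output of another algorithm, and relies on a reward-free exploration theorem.

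**On the sampling lemma.** Potentials of the form $n^{-1/2}\exp(z^2/2n)$ go back to the method of mixtures (Robbins 1970). They underlie self-normalized confidence bounds (Abbasi-Yadkori, Pál and Szepesvári 2011), and are used in Hilbert spaces for coin betting (Orabona and Pál 2016). We make the polynomial factor decay faster than a confidence bound requires, and use the surplus to pay for the bonuses. We have not seen this use before. An alternative is to combine a martingale inequality with the pigeonhole principle, as in Jin et al. (2020). That route can save a factor $\sqrt L$ in the leading term of (G2), but it comes in addition to the confidence bound.

**On the remaining steps.** Identity (1) is the flow constraint of the linear programming view of MDPs; see Neu and Pike-Burke (2020) for the use of this view with optimism. The expert's half of Lemma 2 is the optimism argument of Cai et al. (2020) and Efroni et al. (2020). The two telescoping sums are the standard analyses of exponential weights (Freund and Schapire 1997; Cesa-Bianchi and Lugosi 2006) and online gradient descent (Zinkevich 2003).

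**On the expert term.** Up to logarithms, our second term is smaller than that of SZM by a factor $\sqrt H$. We do not claim this as new, since the same dependence on $H$ is recorded for deterministic experts by Xu et al. (2023). The factor $\log N$ is inessential. Indeed, $L_m/m$ is decreasing, so $L_N/N\le L_K/N+L_K/K$, and Theorem 1 also holds with $L_K$ in place of $L_N$ and $24$ in place of $21$.

## Appendix A: Analysis

Here we work on the good event of Corollary 1, which is established independently in Appendix B.

### A.1 Regret in One Episode

*Proof of Lemma 2.* Write $Q,V,b,\bar p$ for $Q^k,V^k,b^{k-1},\bar p^{k-1}$. We compare both the expert and the learner with $V_1(s_1)$.

**The expert.** By (G1), $\bar pV-b\le pV$. Since also $c^k+pV\ge0$, we have $Q\le c^k+pV$. Thus (1) gives
$$V_1(s_1)=\langle d^E,V-pV\rangle\le\langle d^E,V-Q\rangle+\langle c^k,d^E\rangle.\tag{3}$$

**The learner.** Let $W$ be the value function of $\pi^k$ for the cost $c-c^k$ in the empirical model:
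$$W_h(s)=\sum_a\pi^k_h(a\mid s)\,(c-c^k+\bar pW)(h,s,a),\qquad W_{H+1}=0.$$
Then $|W|\le H$, and $W_1(s_1)=\langle c-c^k,\hat d^k\rangle$ by (1). The sum $U:=V+W$ takes values in $[-H,2H]$, and
$$\langle d^k,U\rangle=\langle d^k,\,Q+c-c^k+\bar pW\rangle\ge\langle d^k,\,c-b+\bar pU\rangle\ge\langle d^k,\,c-4b+pU\rangle .$$
The first step holds because $d^k$ draws its actions from $\pi^k$. The second uses $Q\ge c^k-b+\bar pV$, and the third is (G1) with $R=3H$. Rearranging and applying (1) to $U$,
$$\langle d^k,c-4b\rangle\le U_1(s_1)=V_1(s_1)+\langle c-c^k,\hat d^k\rangle.\tag{4}$$

Substitute (3) into (4) and subtract $\langle c,d^E\rangle$ to get
$$\langle c,d^k-d^E\rangle\le4\langle d^k,b\rangle+\langle d^E,V-Q\rangle+\langle c-c^k,\hat d^k-d^E\rangle .$$
Since $|c-c^k|\le1$, replacing $d^E$ by $\hat d^E$ in the last term changes it by at most $\|\hat d^E-d^E\|_1$. ∎

### A.2 Regret of OAL

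*Proof of Theorem 1.* Fix any $c\in\mathcal C$ and sum Lemma 2 over $k$.

**Policy optimization.** Fix $x=(h,s,a)$. Under $a'\sim\pi^k_h(\cdot\mid s)$, the variable $Q^k_h(s,a')\in[0,H]$ has mean $V^k(x)$. By Hoeffding's lemma,
$$\log\frac{\pi^{k+1}_h(a\mid s)}{\pi^k_h(a\mid s)}=-\eta Q^k(x)-\log\mathbb E_{a'}e^{-\eta Q^k_h(s,a')}\ge\eta\,(V^k-Q^k)(x)-\frac{\eta^2H^2}{8}.$$
The left side sums over $k$ to at most $\log A$, because $\pi^1$ is uniform. Since $d^E$ has total mass $H$,
$$\sum_{k}\text{(ii)}\le H\Big(\frac{\log A}{\eta}+\frac{\eta H^2K}{8}\Big)\le H^2\sqrt{K\log A}.$$

**Cost optimization.** Let $g^k:=\hat d^k-\hat d^E$. Both measures are nonnegative with mass at most one per step, so $\|g^k\|^2\le2H$. Clipping does not increase the distance to $c$, and hence
$$\|c-c^{k+1}\|^2\le\|c-c^k\|^2-2\alpha\langle c-c^k,g^k\rangle+2\alpha^2H .$$
Summing and using $\|c-c^1\|^2\le HSA$,
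$$\sum_k\text{(iii)}\le\frac{HSA}{2\alpha}+\alpha HK=H\sqrt{2SAK}.$$

**Conclusion.** These two bounds add up to at most $L\sqrt{H^4S^2AK}$, since $1+\sqrt2<\log18\le L$. By (G2), term (i) sums to at most $20L\sqrt{H^4S^2AK}$. By (G3), term (iv) sums to at most $3\sqrt{L_NH^2SAK^2/N}$. The good event does not depend on $c$, so we may take the maximum over $c\in\mathcal C$. ∎

## Appendix B: Failure Events

*Proof of Lemma 1.* Define the potential
$$\Phi(n,z):=\frac1{(n+1)^2}\exp\Big(\frac{\|z\|^2}{2(n+1)}\Big).$$
We first show that a new sample contracts it in expectation. Fix $n$ and $z$, and put $t:=1/(n+2)$, so that $\frac1{n+1}=\frac t{1-t}\ge t+t^2$. Let $\xi:=e_y-\mu$ with $y\sim\mu$. Then $\|\xi\|^2\le2$, and $\langle z,\xi\rangle=z(y)-\langle z,\mu\rangle$ is centered and lies in an interval of length $2\|z\|$. Expanding the square and applying Hoeffding's lemma,
$$\mathbb E\,\Phi(n+1,z+\xi)\le t^2e^{t}\,e^{t\|z\|^2/2}\;\mathbb E\,e^{t\langle z,\xi\rangle}\le t^2e^t\,e^{(t+t^2)\|z\|^2/2}\le(1-t)\,\Phi(n,z).$$
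The last step uses $t^2e^t\le\frac{t^2}{1-t}=\frac{1-t}{(n+1)^2}$.

In round $k$ a sample arrives with conditional probability $w_k$, and otherwise nothing changes. Therefore $\Phi_k:=\Phi(n_k,Z_k)$ satisfies
$$\mathbb E[\Phi_k\mid\mathcal F_{k-1}]\le\Big(1-\frac{w_k}{n_{k-1}+2}\Big)\Phi_{k-1}.$$
Since $1-u\le e^{-u}$, the process
$$M_k:=\Phi_k\exp\Big(\sum_{j\le k}\frac{w_j}{n_{j-1}+2}\Big)$$
is a nonnegative supermartingale with $M_0=1$. By Ville's inequality, with probability at least $1-\rho$ we have $M_k\le1/\rho$ for all $k$. Taking logarithms gives (2). ∎

*Proof of Corollary 1.* Apply Lemma 1 with $\rho=\delta/(2HSA)$ to the following $HSA+H\le2HSA$ streams.

- For each cell $x$, let $y_k$ be the state following $x$ in episode $k$, or $\bot$ if that episode does not visit $x$. Let $\mathcal F_k$ be generated by the expert data and the first $k$ episodes. By the Markov property, the hypothesis holds with $\mu=p(\cdot\mid x)$ and $w_k=d^k(x)$. This stream has $m=K$ rounds.
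- For each $h$, let $y_i$ be the state-action pair at step $h$ of the $i$-th expert trajectory, with the natural filtration. Here $\mu=d^E_h$ and $w_i=1$. This stream has $m=N$ rounds.

With probability at least $1-\delta$, inequality (2) holds for all of them. For $k\le m$, its right side is at most $\log(8HSAm^2/\delta)\le2L_m$, and both terms on its left are nonnegative. Using $n+1\le2n$ for $n\ge1$, and $n+2\le3(n\vee1)$, we obtain
$$\Big\|\frac{Z_k}{n_k}\Big\|^2\le\frac{8L_m}{n_k}\quad\text{if }n_k\ge1,\qquad\qquad\sum_{k=1}^m\frac{w_k}{n_{k-1}\vee1}\le6L_m.\tag{5}$$
Note that $Z_k/n_k$ is the empirical distribution minus $\mu$. Each claim now follows from (5) by the Cauchy–Schwarz inequality.

**(G1).** Let $n=n^k(x)$. If $n\ge1$, both rows sum to one, so we may subtract the midpoint of the interval from $f_{h+1}$. This gives
$$|(\bar p^k-p)f|(x)\le\sqrt{\frac{8L}n}\cdot\frac{R\sqrt S}2\le\frac RH\,b^k(x).$$
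If $n=0$, note that the interval contains $f_{H+1}=0$, and so it contains both $(\bar p^kf)(x)$ and $(pf)(x)$. They differ by at most $R\le(R/H)\,b^k(x)$.

**(G2).** By (5), every cell satisfies $\sum_kd^k(x)\,b^{k-1}(x)^2\le24H^2SL^2$. Since $\sum_{k,x}d^k(x)=HK$,
$$\sum_{k,x}d^k(x)\,b^{k-1}(x)\le\sqrt{HK\cdot HSA\cdot24H^2SL^2}\le5L\sqrt{H^4S^2AK}.$$

**(G3).** By (5), $\|\hat d^E_h-d^E_h\|_1\le\sqrt{SA}\,\sqrt{8L_N/N}$ for each $h$. Summing over $h$ completes the proof. ∎

## Appendix C: Useful Lemmas

These are the two classical facts used above.

**Hoeffding's lemma** (Hoeffding 1963). If a random variable $X$ takes values in an interval of length $R$, then $\log\mathbb E\,e^{\lambda X}\le\lambda\,\mathbb EX+\lambda^2R^2/8$ for every $\lambda\in\mathbb R$.

**Ville's inequality** (Ville 1939). If $(M_k)_{k\ge0}$ is a nonnegative supermartingale with $M_0=1$, then $\Pr(\exists k:M_k\ge1/\rho)\le\rho$ for every $\rho\in(0,1)$.
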